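\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\osiv}{\textsf{OSIV}}
\newcommand{\osivls}{\textsf{OSIV-LS}}
\newcommand{\otsls}{\textsf{O2SLS}}
\allowdisplaybreaks

\title{Minimax Online Instrumental Variable Regression:\\ Optimal Identification and Negative Oracle Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear regression with $d_x$ endogenous covariates and $d_z$ Instrumental Variables (IVs). Della Vecchia and Basu bounded the identification regret of online two-stage least squares by $O(d_xd_z\log^2T)$, and its oracle regret by $\widetilde O(\gamma\sqrt{d_zT})$, where $\gamma$ measures endogeneity. We improve both bounds and determine the minimax identification regret up to absolute constants. For Gaussian models with unit noise, IV strength $\mu\le1/2$ and $T\ge d_x$, it is
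\[
\frac{d_x}{\mu}\log\Big(1+\frac{\mu T}{d_x}\Big)+\min\Big\{T,\ \frac{\sqrt{d_xd_z}}{\mu}+d_z\Big\},
\]
and the last summand $d_z$ disappears for isotropic IVs. The number of IVs therefore contributes only an additive cost that stays bounded as $T$ grows. One split-sample algorithm attains both rates, for all sub-Gaussian designs and without knowing $\mu$ or $T$. A variant keeps this identification regret up to a $\log\log T$ factor and has oracle regret at most $O((d_x+\log\log T)\log T)-\gamma\sqrt{d_xT}$, whatever the number and strength of the IVs.
\end{abstract}

\section{Introduction}

\begin{example}[Learning from concurrent experiments]\label{ex}
An online shop wants to learn how a few quantities, such as loading time and number of items viewed, affect a visitor's spending. The visitor's unobserved intent drives both browsing and spending, so least squares is biased. The shop also runs thousands of randomised interface tests. Each test assignment is independent of intent and moves browsing a little. If it affects spending only through browsing, it is a valid IV \citep[cf.][]{PE}. The shop thus has few covariates and many weak IVs, and it wants both a causal estimate and good forecasts as visitors arrive.
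\end{example}

\citet{DB} formalised these two goals. \emph{Identification regret} accumulates the squared error in the causal part of the prediction. \emph{Oracle regret} compares the squared prediction loss with that of the true parameter. For Online Two-Stage Least Squares (\otsls), their bounds are, respectively,
\begin{equation}\label{eq:old}
O(d_xd_z\log^2T)\qquad\text{and}\qquad O\big(d_xd_z\log^2T+\gamma\sqrt{d_zT\log T}\big).
\end{equation}
In Example~\ref{ex}, the first bound is thousands of times the $d_x\log T$ rate of exogenous regression, and the second grows polynomially in $T$. This raises two questions:

1. \emph{What is the smallest achievable identification regret, as a function of the horizon, the two dimensions, and the strength of the IVs?}

2. \emph{Must a learner that identifies the parameter pay $\sqrt T$ in oracle regret?}

\medskip\noindent\textbf{Our contributions.}

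1. \emph{Identification.} We give an Online Split-sample IV algorithm, \osiv, whose identification regret is $O(d_x\log T)$ plus a term independent of $T$ (Theorem~\ref{thm:id}). This removes a factor $d_z\log T$ from \eqref{eq:old}. The IVs may be unbounded and the first stage may be nonlinear.

2. \emph{Prediction.} A variant, \osivls, reverses the sign of the $\sqrt T$ term in \eqref{eq:old} and removes $d_z$ from the oracle regret, while remaining nearly optimal for identification (Theorem~\ref{thm:or}).

3. \emph{Matching lower bounds.} We show that the identification regret of \osiv{} is optimal jointly in $T$, $d_x$, $d_z$ and $\mu$, both for isotropic IVs and for IVs of arbitrary covariance (Theorem~\ref{thm:lb}, Corollary~\ref{cor:mm}). The two rates differ: with strong IVs, the additive cost is $\sqrt{d_xd_z}$ in the first case and $d_z$ in the second.

\medskip\noindent\textbf{Related work: Online IV regression.} \citet{Ven} and \citet{SGMM} analyse streaming IV estimators asymptotically. \citet{CRHB} give stochastic gradient methods that are cheaper per round than ours. Their squared error is $O(T^{-1+\iota})$ for any $\iota>0$, or $O(\log T/T)$ if two covariates can be drawn for each value of the IVs. To our knowledge, \eqref{eq:old} are the best regret bounds available, and no matching lower bound was known.

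\medskip\noindent\textbf{Related work: Finite samples and many IVs.} \citet{XWN} prove finite-sample bounds for the offline estimator with $d_z=d_x$. \citet{WJP} give upper and lower sample complexity bounds for a scalar effect. The theory of many IVs is mostly asymptotic \citep{Bek,CS}. In particular, \citet{MS} show for one covariate that consistent testing requires the concentration parameter, here of order $\mu T$, to outgrow $\sqrt{d_z}$. Our threshold $\sqrt{d_xd_z}/\mu$ is a multivariate finite-sample counterpart, which also covers $T<d_z$. A gap between known and unknown covariance similar to ours occurs when estimating explained variance \citep{KV,VG}.

\medskip\noindent\textbf{Related work: Ingredients of the algorithm.} Fitting the two stages on separate samples is due to \citet{AK}. Our second stage is a $k$-class estimator, close to that of \citet{Ful} and to anchor regression \citep{Roth}. Minimising the squared loss over an IV confidence set is the idea of the PULSE estimator of \citet{JP}, who prove its consistency. What we add is a combination and tuning of these devices that is minimax optimal, together with its regret analysis.

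\medskip\noindent\textbf{Notations.} $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_A^2=v^\top Av$, and $A^+$ is the pseudo-inverse. For $q=1,2$, $\|W\|_{\psi_q}=\inf\{s>0:\E e^{|W/s|^q}\le2\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\section{Background: Instrumental variables and their strength}

The observations $(z_t,x_t,y_t)\in\R^{d_z}\times\R^{d_x}\times\R$ are i.i.d.\ copies of $(z,x,y)$, where $d_z\ge d_x$ and
\[
x=\Theta^\top z+\epsilon,\qquad y=\beta^\top x+\eta .
\]
The matrices $\Sigma_z=\E zz^\top$ and $\Sigma_x=\E xx^\top$ are positive definite. We define $\Theta=\Sigma_z^{-1}\E zx^\top$, so the first equation is no restriction.

\begin{assumption}\label{ass}
For some $\sigma>0$, $\mu\in(0,1]$ and $K\ge2$:
\begin{enumerate}
\item \textbf{Exogeneity.} $\E[e^{s\eta}\mid z]\le e^{s^2\sigma^2/2}$ for all $s\in\R$.
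\item \textbf{Relevance.} $\Theta^\top\Sigma_z\Theta\succeq\mu\Sigma_x$.
\item \textbf{Tails.} $\|v^\top z\|_{\psi_2}\le K\|v\|_{\Sigma_z}$ and $\|w^\top x\|_{\psi_2}\le K\|w\|_{\Sigma_x}$ for all $v,w$.
\end{enumerate}
\end{assumption}

Relevance says that the IVs explain at least a fraction $\mu$ of the covariates in every direction. Centred Gaussian designs have $K=2$. The i.i.d.\ model of \citet{DB}, with bounded relevant IVs and sub-Gaussian noises, satisfies Assumption~\ref{ass} for some $\mu$ and $K$.

Let $\kappa$ be the condition number of $\Sigma_z$, and put
\[
\tau=\Tr\big(\Sigma_x(\Theta^\top\Sigma_z\Theta)^{-1}\big)\le d_x/\mu,\qquad \bg=\E[x\eta],\qquad \gamma=\|\bg\|_{\Sigma_x^{-1}}\le\sigma .
\]
The last inequality is Cauchy--Schwarz. The vector $\bg$ is the one in \eqref{eq:old}, but we measure it in a norm that does not depend on the units of $x$.

\section{\osiv: Online split-sample IV regression}

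At round $t$, the learner chooses $\beta_{t-1}$ from past data, receives $(z_t,x_t)$, predicts $\beta_{t-1}^\top x_t$, and then sees $y_t$. Fix $\delta\in(0,1)$ and define
\begin{gather*}
\ell=\log(32/\delta),\qquad D=d_x+\ell,\qquad D_z=d_z+\ell,\qquad D_{(k)}=D+2\log(k+1),\\
L=C_0K^4,\qquad n_k=2^k\lceil16LD\rceil,
\end{gather*}
where $C_0$ is the absolute constant of Lemma~\ref{lem:conc}. Epoch $k=0,1,\dots$ consists of three consecutive blocks of $n_k$ rounds each.

\begin{algorithm}[h]
\caption{\osiv{} and \osivls}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta$, $K$, and (for \osivls{} only) $\sigma$. Set $b_{-1}=0$.
\For{$k=0,1,\dots$, with $n=n_k$}
\State Predict with $b_{k-1}$ throughout epoch $k$.
\State On block 1, compute $S=\frac1n\sum z_tz_t^\top$. On block 2, compute $A=\frac1n\sum z_tx_t^\top$.
\State Stack the data of block 3 into $Z\in\R^{n\times d_z}$, $X\in\R^{n\times d_x}$ and $Y\in\R^n$.
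\State Let $P$ be the orthogonal projector onto the columns of $[ZA,\ ZS^+A]$.
\State Set $Q=P+\frac DnI$, $H_k=X^\top QX$ and $\widehat\beta_k\in\arg\min_b\|Y-Xb\|_Q^2$.
\State \osiv: set $b_k=\widehat\beta_k$.
\State \osivls: set $b_k\in\arg\min\{\|Y-Xb\|^2:\ \|b-\widehat\beta_k\|^2_{H_k}\le30\sigma^2D_{(k)}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken by minimum norm. The first two blocks compress $d_z$ IVs into $2d_x$ IVs. The half $ZS^+A$ is the usual first-stage prediction, and becomes effective once $n$ exceeds a multiple of $d_z$. The half $ZA$ is effective earlier if $\Sigma_z$ is well conditioned. The term $(D/n)I$ pulls the estimate towards least squares in the directions where the IVs are still uninformative.

\medskip\noindent\textbf{Computational complexity.} Only empirical second moments are stored, which takes $O(d_z^2)$ memory and $O(d_z^2)$ time per round. Each of the $O(\log T)$ epochs needs $O(d_z^3)$ further operations. \osivls{} also solves one least squares problem over an ellipsoid in $\R^{d_x}$ per epoch.

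\subsection{Identification and oracle regrets}

We use the two regrets of \citet{DB}:
\[
\widetilde R_T=\sum_{t=1}^T\big(x_t^\top(\beta_{t-1}-\beta)\big)^2,\qquad
\overline R_T=\sum_{t=1}^T\Big[(y_t-x_t^\top\beta_{t-1})^2-(y_t-x_t^\top\beta)^2\Big].
\]
The best linear predictor is $\beta+\Sigma_x^{-1}\bg$. It has expected oracle regret $-\gamma^2T$ but expected identification regret $\gamma^2T$. The difficulty is therefore to control both regrets with a single sequence of estimates.

\subsection{Theoretical analysis}

Assumption~\ref{ass} is in force throughout this section. The proofs are in Appendix~\ref{app:up}.

\medskip\noindent\textbf{Confidence set.} The ellipsoid of \citet{DB} has squared radius of order $d_z\log t$. After compression, neither factor remains.

\begin{lemma}[Confidence ellipsoid]\label{lem:ell}
For each $k$ and $u>0$, with probability at least $1-e^{-u}$, we have $\|\widehat\beta_k-\beta\|_{H_k}^2\le\sigma^2(6D+8u)$.
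\end{lemma}

The main step is to show that the compressed IVs are still relevant, even when $n$ is too small to estimate $\Theta$ accurately. Let $N=192L\sqrt{DD_z}/\mu$. Let $\kappa_n=\kappa$ for $n<4LD_z$, and $\kappa_n=1$ otherwise.

\begin{lemma}[Second-stage design matrix]\label{lem:des}
With probability at least $1-\delta/2$, for all $k$,
\[
H_k\succeq\frac{D}{\phi(n_k)}\Sigma_x,\qquad\text{where}\quad\phi(n)=\min\Big\{2,\ \frac{384D}{\mu n}+\frac{2\kappa_n^2N^2}{n^2}\Big\}.
\]
\end{lemma}

\noindent\textbf{Identification regret bound.} For $\rho\in[0,1]$, define
\begin{align*}
\Lambda(\rho)&=K^4\min\Big\{\frac{\kappa\rho\sqrt{DD_z}}{\mu},\ \frac{\rho\sqrt{DD_z}}{\mu}+\rho^2D_z\Big\},\\
\Psi_T(\rho)&=\frac D\mu\log\Big(1+\frac{\rho^2\mu T}{D}\Big)+\min\{\rho^2T,\Lambda(\rho)\}.
\end{align*}

\begin{theorem}[Identification regret of \osiv]\label{thm:id}
For each $T\ge1$, with probability at least $1-\delta$, \osiv{} satisfies
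\begin{equation}\label{eq:id1}
\widetilde R_T\lesssim\underbrace{K^4D\|\beta\|_{\Sigma_x}^2}_{\text{Initialisation}}+\underbrace{\frac{\sigma^2D}{\mu}\log\Big(1+\frac{\mu T}{D}\Big)}_{\text{Second stage}}+\underbrace{\sigma^2\min\{T,\Lambda(1)\}}_{\text{First stage}},
\end{equation}
and also the instance-dependent bound
\begin{equation}\label{eq:id2}
\widetilde R_T\lesssim K^4D\|\beta\|_{\Sigma_x}^2+\sigma^2\Big(\tau+\frac\ell\mu\Big)\log(1+T)+\sigma^2\Lambda(1).
\end{equation}
\end{theorem}

\noindent\textbf{Oracle regret bound.} Let $\overline D=D+2\log\log_2(2T)$ and
\[
B_T=K^4\big(D\|\beta\|_{\Sigma_x}^2+\sigma^2\overline D\log(e+T/D)\big).
\]

\begin{theorem}[Oracle and identification regrets of \osivls]\label{thm:or}
With probability at least $1-\delta$, simultaneously for all $T\ge1$, \osivls{} satisfies
\[
\overline R_T\le\underbrace{CB_T}_{\text{Estimation}}-\underbrace{\gamma\sigma\sqrt{DT}}_{\text{Gain from endogeneity}}
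\qquad\text{and}\qquad
\widetilde R_T\lesssim B_T+\sigma^2\,\frac{\overline D}{D}\,\Psi_T(\gamma/\sigma).
\]
\end{theorem}

\noindent\textbf{Discussion.}
1. \emph{Comparison with \otsls.} Suppose the components of $\epsilon$ have second moment at most $\sigma_\epsilon^2$. Then $\tau\le d_x(1+\sigma_\epsilon^2/\lambda_{\min}(\Theta^\top\Sigma_z\Theta))$, and the largest admissible $\mu$ satisfies $1/\mu\le\tau$. Treat the noise levels, relevance and $\delta$ as constants, as in \eqref{eq:old}. Then \eqref{eq:id2} is $O(d_x\log T)$ plus terms independent of $T$. The coefficient of $\log T$ involves none of $d_z$, $K$ and $\kappa$.

2. \emph{Endogeneity helps prediction.} The oracle bound involves none of $d_z$, $\mu$ and $\kappa$. For $\gamma>0$ it is bounded above uniformly in $T$, and tends to $-\infty$. The order $\sqrt T$ of the gain cannot be improved by much. By Cauchy--Schwarz, every learner with finite $\E\widetilde R_T$ satisfies
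\[
\E\overline R_T=\E\widetilde R_T-2\sum_{t\le T}\E\,\bg^\top(\beta_{t-1}-\beta)\ge-2\gamma\sqrt{T\,\E\widetilde R_T}.
\]

3. \emph{Adaptation.} \osivls{} is not given $\gamma$. When $\gamma=0$, both of its regrets are $O(B_T)$, so it pays nothing for the number or the weakness of the IVs.

\section{Lower bounds: The price of endogeneity}

Let $\cP(\mu,\rho)$ be the class of centred jointly Gaussian models that satisfy Assumption~\ref{ass} with the given $\sigma$ and $\mu$, and have $\|\beta\|_{\Sigma_x}\le\sigma$ and $\gamma\le\rho\sigma$. Let $\cP_{\rm iso}(\mu,\rho)$ be the subclass with $\Sigma_z=I$. Learners may be randomised and may know $T$ and the class.

\begin{theorem}[Lower bound on identification regret]\label{thm:lb}
Let $1\le d_x\le d_z$, $\mu\in(0,1/2]$, $\rho\in(0,1]$ and $T\ge1$. For every learner there is a model in $\cP_{\rm iso}(\mu,\rho)$ under which, with probability at least $1/25$,
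\[
\widetilde R_T\ge c\sigma^2\bigg[d_x\log\Big(1+\frac T{d_x}\Big)+\frac{d_x}\mu\log\Big(1+\frac{\rho^2\mu T}{d_x}\Big)+\min\Big\{\rho^2T,\frac{\rho\sqrt{d_xd_z}}\mu\Big\}\bigg].
\]
For $\cP(\mu,\rho)$, the same holds with $\rho^2\min\{T,d_z\}$ added inside the brackets.
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Define the minimax regret $\mathfrak R_T(\cP)$ as the infimum of all $r$ such that some learner has $\Pr(\widetilde R_T\le r)\ge0.99$ under every model in $\cP$.

\begin{corollary}[Minimax identification regret]\label{cor:mm}
For $d_z\ge d_x$, $\mu\le1/2$ and $T\ge d_x$,
\begin{align*}
\mathfrak R_T(\cP_{\rm iso}(\mu,1))&\asymp\sigma^2\Big[\frac{d_x}\mu\log\Big(1+\frac{\mu T}{d_x}\Big)+\min\Big\{T,\frac{\sqrt{d_xd_z}}\mu\Big\}\Big],\\
\mathfrak R_T(\cP(\mu,1))&\asymp\sigma^2\Big[\frac{d_x}\mu\log\Big(1+\frac{\mu T}{d_x}\Big)+\min\Big\{T,\frac{\sqrt{d_xd_z}}\mu+d_z\Big\}\Big],
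\end{align*}
and \osiv{} attains both rates.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lb} gives the lower bounds. For the upper bounds, use \eqref{eq:id1} with $K=2$ and $\delta=0.01$. Then $D\asymp d_x$ and $D_z\asymp d_z$. The initialisation term is absorbed because $d_x\le\min\{T,\sqrt{d_xd_z}/\mu\}$.
\end{proof}

The same comparison with Theorem~\ref{thm:or} shows that \osivls{} is optimal on both classes for every $\rho$, within a factor $O(\overline D/D)$. This factor is constant when $d_x\ge\log\log_2(2T)$.

\section{Conclusion and future work}

Many IVs cost only an additive term in identification regret, and we have determined its order. Identification also does not require a $\sqrt T$ oracle regret. These upper bounds are for the algorithms introduced here, not for \otsls{} itself, and we have not optimised their constants. We do not know the exact dependence on intermediate condition numbers, the minimax rate as $\mu\to1$, or whether the $\log\log T$ term in Theorem~\ref{thm:or} is needed. Our proofs use i.i.d.\ data and do not cover the bandit problem of \citet{DB}.

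\appendix

\section{Useful results}

We use the following facts from \citet[Sections 2.7--2.8]{Ver}. For any $U$ and $V$, $\|UV-\E UV\|_{\psi_1}\le C\|U\|_{\psi_2}\|V\|_{\psi_2}$. If $W$ is centred and $\|W\|_{\psi_1}\le a$, then $\E e^{\lambda W}\le e^{C\lambda^2a^2}$ for $|\lambda|\le c/a$. The mean of $n$ independent copies of $W$ exceeds $Ca(\sqrt{u/n}+u/n)$ in absolute value with probability at most $2e^{-u}$ (Bernstein's inequality).

\begin{lemma}[Cross moments]\label{lem:conc}
There is an absolute constant $C_0\ge1$ such that the following holds with $L=C_0K^4$. Let $(a_i,b_i)_{i\le n}$ be i.i.d.\ pairs of vectors of dimensions at most $r$ and $s$, where $r\ge s\ge1$. Suppose that the inner product of $a_i$, or of $b_i$, with any unit vector has $\psi_2$ norm at most $K$. If $u\ge0$ and $n\ge s+u$, then with probability at least $1-e^{-u}$,
\[
\Big\|\frac1n\sum_ia_ib_i^\top-\E a_1b_1^\top\Big\|^2\le\frac{L(r+u)}n .
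\]
\end{lemma}
\begin{proof}
Let $q=(r+u)/n$. The operator norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two unit spheres, which can be chosen to give at most $9^{r+s}$ pairs. By Bernstein's inequality and a union bound, the norm is at most $CK^2(\sqrt q+q)$ with probability at least $1-e^{-u}/2$. This suffices if $q\le1$.

If $q>1$, apply the same bound to $(a_i,a_i)$ and to $(b_i,b_i)$. All population moment matrices have norm at most $K^2$. Hence, with probability at least $1-e^{-u}$, $\|\frac1n\sum a_ia_i^\top\|\le CK^2q$ and $\|\frac1n\sum b_ib_i^\top\|\le CK^2$. Cauchy--Schwarz gives $\|\frac1n\sum a_ib_i^\top\|\le CK^2\sqrt q$, and the claim follows.
\end{proof}

\begin{corollary}[Cross moments over epochs]\label{cor:conc}
Let $m\ge s+\ell$. Suppose that each epoch with $n=n_k\ge m$ contains a sample as in Lemma~\ref{lem:conc}, possibly conditionally on earlier data. With probability at least $1-2e^{-\ell}$, the squared deviation in every such epoch is at most
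\[
\frac{L(r+\ell+\log(n/m))}{n}\le\frac{L(r+\ell)}m .
\]
\end{corollary}
\begin{proof}
Take $u=\ell+\log(n/m)$, and note that $\sum_{k:n_k\ge m}m/n_k\le2$. For $a,v\ge1$ we have $a+\log v\le av$. This gives both $n\ge s+u$ and the displayed inequality.
\end{proof}

The next lemma uses the Gaussian linearisation of \citet{HKZ}.

\begin{lemma}[Quadratic forms]\label{lem:quad}
For finitely many $j$, let $\xi_j=\eta_j^\top Q_j\eta_j$, where $0\preceq Q_j\preceq2I$ and $\Tr Q_j\le a$. Suppose that $\E[e^{v^\top\eta_j}\mid Q_j]\le e^{\sigma^2\|v\|^2/2}$ for all $v$. For any deterministic weights $w_j\ge0$ and $u>0$, with probability at least $1-e^{-u}$,
\[
\sum_jw_j\xi_j\le\sigma^2(2a+8u)\sum_jw_j .
\]
\end{lemma}
\begin{proof}
Condition on $Q_j$, let $q_i$ be its eigenvalues, and let $g$ be an independent standard Gaussian vector. Then
\[
\E e^{\xi_j/(8\sigma^2)}=\E e^{g^\top Q_j^{1/2}\eta_j/(2\sigma)}\le\E e^{g^\top Q_jg/8}=\prod_i(1-q_i/4)^{-1/2}\le e^{a/4}.
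\]
By Jensen's inequality, the same bound holds for any convex combination of the $\xi_j$. Markov's inequality concludes.
\end{proof}

The same computation gives $\E e^{\eta^2/(4\sigma^2)}\le\sqrt2$ for the scalar noise, so $\|\eta/\sigma\|_{\psi_2}\le2\le K$.

\section{Regret analysis of \osiv{} and \osivls}\label{app:up}

For the analysis only, we replace $z$, $x$ and $\beta$ by $\Sigma_z^{-1/2}z$, $\Sigma_x^{-1/2}x$ and $\Sigma_x^{1/2}\beta$, and transform $S,A,Z,X,H_k,\bg$ and the estimates accordingly. The regrets and the matrices $P,Q$ are unchanged. Now $x$ and $z$ have identity second moments, and $\gamma=\|\bg\|$. With $\Pi=\E zx^\top$ and $M=\Pi^\top\Pi$,
\[
\mu I\preceq M\preceq I,\qquad\tau=\Tr M^{-1}.
\]
The range of $P$ lies in that of $Z$. It contains the columns of $Z\Sigma_zA$, where $\Sigma_z$ still denotes the original matrix. When $S$ is invertible, it also contains the columns of $ZS^{-1}A$.

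Write $\Delta_k=b_k-\beta$. The estimate $b_k$ is used by time $T$ only if $k$ belongs to $\cK_T=\{k:3n_k<T\}$. We have $|\cK_T|\le\log_2(1+T/D)$, and $D_{(k)}\le\overline D$ for $k\in\cK_T$.

\subsection{Confidence ellipsoid for the second stage}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
Let $\eta=Y-X\beta$ be the noise vector of block 3, and let $\xi_k=\eta^\top Q\eta$. The vector $Q^{1/2}X(\widehat\beta_k-\beta)$ is the orthogonal projection of $Q^{1/2}\eta$ onto the range of $Q^{1/2}X$. Thus
\begin{equation}\label{eq:pyth}
\|\widehat\beta_k-\beta\|_{H_k}^2+\|Y-X\widehat\beta_k\|_Q^2=\xi_k .
\end{equation}
Given the earlier blocks and $Z$, the matrix $Q$ is fixed and the entries of $\eta$ are independent and $\sigma$-sub-Gaussian. Moreover, $Q\preceq2I$ and $\Tr Q\le2d_x+D\le3D$. Lemma~\ref{lem:quad} gives the claim.
\end{proof}

Lemma~\ref{lem:quad} also shows that, for any finitely many deterministic weights $w_k\ge0$,
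\begin{equation}\label{eq:avg}
\Pr\Big(\sum_kw_k\xi_k\le14\sigma^2D\sum_kw_k\Big)\ge1-e^{-\ell}.
\end{equation}

\subsection{Minimum eigenvalue of the design matrices}

\begin{proof}[Proof of Lemma~\ref{lem:des}]
We apply Corollary~\ref{cor:conc} eight times. The resulting event $\mathcal G$ has probability at least $1-16e^{-\ell}=1-\delta/2$.

\textbf{Step 1: A bound for all epochs.} Three applications with threshold $n_0$ give
\begin{equation}\label{eq:xx}
\tfrac34I\preceq\frac1{n_k}\sum_{t\in\text{block}}x_tx_t^\top\preceq\tfrac54I\qquad\text{for every block of every epoch }k.
\end{equation}
Hence $H_k\succeq\frac34DI$. This proves the claim when $n_k<\kappa_{n_k}N$, since then $\phi(n_k)=2$. Let $m$ be the smallest $n_k$ with $n_k\ge\kappa_{n_k}N$. It remains to treat epochs with $n=n_k\ge m$. Since $\kappa_n$ is non-increasing, these satisfy $m\ge\kappa_nN$.

\textbf{Step 2: Choosing one half of the IVs.} A fourth application gives $\|S-I\|\le1/2$ in all epochs with $n\ge4LD_z$. In these epochs, set $\theta=3$ and $V=\frac32S^{-1}$ (or $V=I$ if the bound on $S$ fails). In the other epochs, set $\theta=\kappa$ and $V=\Sigma_z/\lambda_{\min}(\Sigma_z)$. Let $\nu=\mu/\theta$. In both cases, $V$ is determined by block 1, the range of $P$ contains the columns of $ZVA$ on $\mathcal G$, and
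\begin{equation}\label{eq:m}
I\preceq V\preceq\theta I,\qquad m\ge\kappa_nN\ge64L\sqrt{DD_z}/\nu .
\end{equation}

\textbf{Step 3: Concentration.} Let $E=A-\Pi$ and $\varepsilon^2=LD/m$. Let the columns of $U_0$ and $U$ be orthonormal bases of the ranges of $V\Pi$ and $VA$. Each has at most $d_x$ columns. Also, $U_0$ is independent of block 2 and $U$ is independent of block 3. Four applications with threshold $m$ give
\begin{gather}
\|E\|^2\le\frac{L(D_z+\log(n/m))}n\le\frac{LD_z}m,\qquad\|U_0^\top E\|\le\varepsilon,\label{eq:E}\\
\|\tfrac1nU^\top Z^\top ZU-I\|\le\varepsilon,\qquad\|\tfrac1nU^\top Z^\top X-U^\top\Pi\|\le\varepsilon.\label{eq:U}
\end{gather}
By \eqref{eq:m}, $\varepsilon^2\le\nu/64$ and $\varepsilon^2\|E\|^2\le\nu^2/64^2$. Therefore
\begin{equation}\label{eq:q}
\varepsilon\le q/2,\qquad\text{where}\quad q^2=\frac{\nu^2}{8(\nu+\|E\|^2)} .
\end{equation}

\textbf{Step 4: Relevance after compression.} Fix a unit vector $v$. Put $a=\Pi v$ and $s=\|a\|_V\ge\sqrt{\theta\nu}$, so that $\|Va\|\le\sqrt\theta s$. The vector $w=VAv=Va+VEv$ lies in the range of $U$, and $Va$ lies in the range of $U_0$. Hence
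\[
\langle w,a\rangle=s^2+\langle Ev,Va\rangle\ge s^2-\varepsilon\sqrt\theta s\ge s^2/2,\qquad\|w\|\le\sqrt\theta s+\theta\|E\| .
\]
The large error $\|E\|$ enters only the second of these bounds. Since $s^2/(\sqrt\theta s+\theta\|E\|)$ increases with $s$,
\[
\|U^\top\Pi v\|\ge\frac{\langle w,a\rangle}{\|w\|}\ge\frac{\nu}{2(\sqrt\nu+\|E\|)}\ge q .
\]

\textbf{Step 5: Conclusion.} The range of $P$ contains that of $ZU$, and $\|ZU\|^2\le2n$. By \eqref{eq:U} and \eqref{eq:q},
\[
v^\top H_kv\ge\|PXv\|^2\ge\frac{\|U^\top Z^\top Xv\|^2}{2n}\ge\frac{nq^2}8=\frac{n\nu^2}{64(\nu+\|E\|^2)} .
\]
By \eqref{eq:E} and \eqref{eq:m}, $\|E\|^2\le LD_z/n+L/m\le LD_z/n+\nu$. Thus
\[
\frac D{\lambda_{\min}(H_k)}\le\frac{128D}{n\nu}+\frac{64LDD_z}{n^2\nu^2}\le\frac{128D}{n\nu}+\frac{\kappa_n^2N^2}{n^2}.
\]
If $n\ge4LD_z$, the first term equals $384D/(\mu n)$. Otherwise it is at most $512LDD_z/(n^2\nu)\le\kappa_n^2N^2/n^2$. Together with Step 1, this proves the lemma.
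\end{proof}

\begin{lemma}[Summing over epochs]\label{lem:sum}
For $\rho\in[0,1]$ and real $T>0$, we have $\sum_{k\in\cK_T}n_k\min\{\rho^2,\phi(n_k)\}\lesssim\Psi_T(\rho)$.
\end{lemma}
\begin{proof}
A non-increasing $f\ge0$ satisfies $n_kf(n_k)\le2\int_{n_k/2}^{n_k}f$, and these intervals do not overlap. So the sum is at most a constant times
\[
\int_0^T\min\Big\{\rho^2,\frac D{\mu t}\Big\}dt+\int_0^T\min\Big\{\rho^2,\frac{\kappa_t^2N^2}{t^2}\Big\}dt .
\]
The first integrand is at most $2\rho^2D/(D+\rho^2\mu t)$, whose integral is $(2D/\mu)\log(1+\rho^2\mu T/D)$. Since $\int_0^\infty\min\{\rho^2,a^2/t^2\}dt=2\rho a$, the second integral is at most each of $\rho^2T$, $2\rho\kappa N$ and $4LD_z\rho^2+2\rho N$.
\end{proof}

\subsection{Identification regret of \osiv}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\textbf{Step 1: The bound \eqref{eq:id1}.} Epoch $k+1$ has $6n_k$ rounds. On $\mathcal G$, \eqref{eq:xx} gives, for either algorithm,
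\begin{equation}\label{eq:dec}
\widetilde R_T\le4n_0\|\beta\|^2+8\sum_{k\in\cK_T}n_k\|\Delta_k\|^2 .
\end{equation}
For \osiv, \eqref{eq:pyth} and Lemma~\ref{lem:des} give $\|\Delta_k\|^2\le\phi(n_k)\xi_k/D$. Apply \eqref{eq:avg} with $w_k=n_k\phi(n_k)$, and then Lemma~\ref{lem:sum} with $\phi\le2\min\{1,\phi\}$. The sum in \eqref{eq:dec} is at most $C\sigma^2\Psi_T(1)$, which proves \eqref{eq:id1}.

\textbf{Step 2: Early epochs.} For \eqref{eq:id2}, let $m_1=C_1LD_z/\mu$, where $C_1$ is a sufficiently large absolute constant. By the argument of Step 1, the epochs with $n_k<m_1$ contribute at most $C\sigma^2\Psi_{3m_1}(1)$. This is at most $C\sigma^2\Lambda(1)$, because $\log(1+a)\le\sqrt a$ and $\Lambda(1)\ge K^4\sqrt{DD_z}/\mu$.

\textbf{Step 3: Expansion in late epochs.} For $n=n_k\ge m_1$, let $\omega_k^2=L(D_z+\log(n/m_1))/n$. Then $\omega_k^2\le\mu/C_1$ and $\sum_k\omega_k^2\lesssim\mu$. Four more applications of Corollary~\ref{cor:conc} show that
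\[
\max\big\{\|S-I\|,\ \|A-\Pi\|,\ \|\tfrac1nZ^\top Z-I\|,\ \|\tfrac1nZ^\top X-\Pi\|\big\}\le\omega_k .
\]
In this step, the constants $C$ do not depend on $C_1$. Put $F=ZS^{-1}A$, $J=F^\top F$ and $R=PX-F=P(X-F)$. We have $\|S^{-1}A-\Pi\|\le4\omega_k$, and hence $\|Z^\top(X-F)\|\le Cn\omega_k$. Since $Z^\top Z\succeq nI/2$ and the range of $P$ lies in that of $Z$, for $C_1$ large we obtain
\[
\|R\|\le C\omega_k\sqrt n,\qquad J\succeq nM/4,\qquad\|J^{-1}F^\top R\|\le\frac{2\|R\|}{\sqrt{n\mu}}\le\frac12 .
\]
Let $r=\eta-X\Delta_k$ be the residual. By \eqref{eq:pyth}, $\|Pr\|^2\le\xi_k$ and $\|r\|^2\le n\xi_k/D$. The normal equations $X^\top Qr=0$ read $F^\top r=-R^\top Pr-\frac DnX^\top r$. Using \eqref{eq:xx} and $D\le n\omega_k^2$,
\[
\|F^\top r\|\le\|R\|\sqrt{\xi_k}+\sqrt{2D\xi_k}\le C\omega_k\sqrt{n\xi_k}.
\]
We also have $F^\top r=F^\top\eta-(J+F^\top R)\Delta_k$. Multiplying by $J^{-1}$ gives
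\[
\|\Delta_k\|\le2\|J^{-1}F^\top\eta\|+\frac{C\omega_k}\mu\sqrt{\xi_k/n}.
\]

\textbf{Step 4: Summing the late epochs.} Define $Q_k'=\frac{n\mu}2FJ^{-2}F^\top$ when $S$ is invertible and $J\succeq nM/4$, and $Q_k'=0$ otherwise. This matrix is determined by the earlier blocks and $Z$. It satisfies $Q_k'\preceq2I$ and $\Tr Q_k'\le2\mu\tau$. Step 3 yields
\[
n_k\|\Delta_k\|^2\le\frac{16}\mu\eta^\top Q_k'\eta+\frac{C\omega_k^2}{\mu^2}\xi_k .
\]
By Lemma~\ref{lem:quad}, the first terms sum to at most $C\sigma^2(\tau+\ell/\mu)|\cK_T|$. By \eqref{eq:avg}, the second terms sum to at most $C\sigma^2D/\mu\le C\sigma^2\Lambda(1)$. This proves \eqref{eq:id2}. The total failure probability is at most $(16+1+1+8+2)e^{-\ell}\le\delta$.
\end{proof}

\subsection{Oracle and identification regrets of \osivls}

\begin{proof}[Proof of Theorem~\ref{thm:or}]
\textbf{Step 1: The ellipsoid contains a ball around $\beta$.} On block 3 of epoch $k$, let $\widehat\Sigma=X^\top X/n_k$, $\widehat\bg=X^\top\eta/n_k$ and $e_k=\|\widehat\bg-\bg\|$. Note that $D_{(k)}\le2^{k+1}D\le n_k/(8L)$. Take $u=\ell+2\log(k+1)$ in Lemma~\ref{lem:ell}, and in Lemma~\ref{lem:conc} for the pair $(x,\eta/\sigma)$. With probability at least $1-4e^{-\ell}$, for all $k$,
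\[
\|\widehat\beta_k-\beta\|_{H_k}^2\le14\sigma^2D_{(k)},\qquad e_k^2\le\sigma^2LD_{(k)}/n_k\le\sigma^2 .
\]
We work on the intersection of this event with $\mathcal G$. Let $h_k=\sigma\sqrt{D/n_k}$. We have $H_k\preceq\frac52n_kI$ by \eqref{eq:xx}, and $\sqrt{14}+\sqrt{5/2}<\sqrt{30}$. Hence $\beta+v$ is feasible in the definition of $b_k$ whenever $\|v\|\le h_k$.

\textbf{Step 2: First-order optimality.} For every such $v$, the optimality of $b_k$ on a convex set gives
\begin{equation}\label{eq:vi}
\langle\widehat\Sigma\Delta_k-\widehat\bg,\ v-\Delta_k\rangle\ge0 .
\end{equation}
Taking $v=0$ and using \eqref{eq:xx},
\begin{equation}\label{eq:small}
\|\Delta_k\|\le\tfrac43(\gamma+e_k)\le3\sigma .
\end{equation}
Now take $v=h_k\bg/\gamma$ in \eqref{eq:vi}, or $v=0$ if $\gamma=0$. This gives
\[
\bg^\top\Delta_k\ge\tfrac34\|\Delta_k\|^2+h_k\gamma-h_ke_k-(\tfrac54h_k+e_k)\|\Delta_k\| .
\]
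Since $2ab-b^2/4\le4a^2$, it follows that
\begin{equation}\label{eq:drift}
\tfrac54\|\Delta_k\|^2-2\bg^\top\Delta_k\le-2h_k\gamma+2h_ke_k+4(\tfrac54h_k+e_k)^2\le-2h_k\gamma+\frac{CL\sigma^2D_{(k)}}{n_k}.
\end{equation}

\textbf{Step 3: Martingale fluctuations.} In round $t$ of epoch $k+1$, the oracle regret is $r_t=(x_t^\top\Delta_k)^2-2\eta_tx_t^\top\Delta_k$. Its mean given the past is $m_t=\|\Delta_k\|^2-2\bg^\top\Delta_k$. If $\|\Delta_k\|\le3\sigma$, the conditional $\psi_1$ norm of $r_t-m_t$ is at most $CK^2\sigma\|\Delta_k\|$. So for $\lambda=c/(K^4\sigma^2)$, with $c$ small enough,
\[
\E\big[\exp\{\lambda(r_t-m_t-\|\Delta_k\|^2/4)\}\mid\text{past}\big]\le1 .
\]
The condition $\|\Delta_k\|\le3\sigma$ is predictable. The product of these exponentials over the rounds that satisfy it is therefore a non-negative supermartingale started at $1$. By Ville's inequality, it stays below $e^\ell$ at all times with probability at least $1-e^{-\ell}$. By \eqref{eq:small}, every round after epoch 0 satisfies the condition on our event.

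For $k\in\cK_T$ we have $h_k\ge\sigma\sqrt{D/T}$. Summing \eqref{eq:drift} over the rounds gives, for all $T$,
\[
\sum_{3n_0<t\le T}r_t\le\frac\ell\lambda+CL\sigma^2\overline D\,|\cK_T|-2\gamma\sigma\sqrt{D/T}\,(T-3n_0)_+ .
\]

\textbf{Step 4: The oracle bound.} In epoch 0, $r_t\le2(x_t^\top\beta)^2+\eta_t^2$. By \eqref{eq:xx} and Lemma~\ref{lem:quad} with the identity matrix, these rounds contribute at most $Cn_0(\|\beta\|^2+\sigma^2)$, except with probability $e^{-\ell}$. If $T\ge6n_0$, the last term in Step 3 is at most $-\gamma\sigma\sqrt{DT}$. If $T<6n_0$, then $\gamma\sigma\sqrt{DT}\lesssim\sigma^2n_0\lesssim B_T$. The oracle bound follows in both cases. The total failure probability is at most $22e^{-\ell}\le\delta$.

\textbf{Step 5: The identification bound.} Both $b_k$ and $\beta$ are feasible, so $\|\Delta_k\|_{H_k}^2\le120\sigma^2D_{(k)}$. Combining this with Lemma~\ref{lem:des} and \eqref{eq:small}, for $k\in\cK_T$,
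\[
\|\Delta_k\|^2\lesssim e_k^2+\sigma^2\,\frac{\overline D}D\,\min\{\gamma^2/\sigma^2,\phi(n_k)\}.
\]
Insert this in \eqref{eq:dec} and apply Lemma~\ref{lem:sum}.
\end{proof}

\section{Proof of the lower bounds}\label{app:lb}

Write $d=d_x$ and $p=d_z$. By rescaling $y$, we may take $\sigma=1$. We use Assouad's method together with Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ \citep[Chapter 2]{Tsy}.

\subsection{From testing to regret}

Consider a prior on models. Call round $t$ \emph{$h$-hard} if, for each coordinate $j$, there are a uniform sign $\chi$ and an independent random element $W$ such that:
\begin{itemize}
\item the $j$th coordinate of $\beta$ equals $f(W)+h\chi$ for some function $f$;
\item the laws of $W$ together with the first $t-1$ observations, given $\chi=1$ and given $\chi=-1$, are within total variation distance $1/2$.
\end{itemize}

\begin{lemma}\label{lem:red}
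Suppose that a prior gives mass at least $0.99$ to a class $\cP$, and that under each of its models $x$ is centred Gaussian with $\Sigma_x\succeq I$. If each round $t\le T'$ is $h_t$-hard, where $T'\le T$, then for every learner some model in $\cP$ satisfies
\[
\Pr\Big(\widetilde R_T\ge\frac d{40}\sum_{t\le T'}h_t^2\Big)\ge\frac1{25}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=\beta_{t-1}-\beta$. Every test for $\chi$ errs with probability at least $1/4$, so $\Pr(|\Delta_j|\ge h_t)\ge1/4$ for each $j$. Therefore $\E\min\{\|\Delta\|^2,dh_t^2\}\ge dh_t^2/4$. Given the model and $\Delta$, we have $|x_t^\top\Delta|\ge\|\Delta\|$ with probability at least $0.3$.

Let $\Xi=\sum_{t\le T'}\min\{(x_t^\top(\beta_{t-1}-\beta))^2,dh_t^2\}$ and $r=d\sum_{t\le T'}h_t^2$. Then $\Xi\le\min\{\widetilde R_T,r\}$ and $\E\Xi\ge0.075r$, so $\Pr(\Xi\ge0.025r)\ge0.05$. Models outside $\cP$ account for at most $0.01$ of this probability.
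\end{proof}

\subsection{Three families of hard models}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
All our models have independent centred Gaussian $z$, $\epsilon\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1/2)$. With $s=\Theta^\top z$ and a parameter $\alpha\ge0$, we set
\[
x=s+\epsilon,\qquad\eta=\zeta-\alpha\beta^\top\epsilon,\qquad\text{so that}\quad y=\beta^\top s+(1-\alpha)\beta^\top\epsilon+\zeta .
\]
Here $\Sigma_x=\E ss^\top+I$ and $\bg=-\alpha\beta$. Since $\mu\le1/2$, the model belongs to $\cP(\mu,\rho)$ whenever
\begin{equation}\label{eq:class}
\E ss^\top\succeq2\mu I,\qquad\alpha\|\beta\|\le\rho/2,\qquad\|\beta\|_{\Sigma_x}\le1 .
\end{equation}
The claimed bound has at most four terms, so it suffices to obtain each term separately.

\textbf{Step 1: The logarithmic terms.} Let $\Sigma_z=I$ and $s=\sqrt{2\mu}\,(z_1,\dots,z_d)^\top$, and draw $\beta$ uniformly from $[-a,a]^d$. We use two settings:
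\[
(\alpha,a,m)=\Big(1,\frac\rho{2\sqrt d},2\mu\Big)\qquad\text{and}\qquad(\alpha,a,m)=\Big(0,\frac1{2\sqrt d},2\Big).
\]
Both satisfy \eqref{eq:class}. In the first, $y=\beta^\top s+\zeta$, and in the second, $y=\beta^\top x+\zeta$. In both, the law of $(z,x)$ does not depend on $\beta$, and each regressor has variance at most $m$.

Let $q_t=\lceil a\sqrt{2mt}\rceil$ and $h_t=a/(2q_t)$. Cut $[-a,a]$ into $q_t$ intervals of length $4h_t$, and pair the points at distance $2h_t$ within each interval. Let $W$ consist of the pair containing $\beta_j$ and of the other coordinates of $\beta$. Let $\chi$ select the point of the pair. The KL divergence between the two signs is at most $4mth_t^2\le1/2$, so round $t$ is $h_t$-hard.

Put $b=2a^2m\le1$. Since $q_t^2\le2(1+bt)\le4(1+b(t-1))$,
\[
d\sum_{t\le T}h_t^2\ge\frac{da^2}{16}\int_0^T\frac{dt}{1+bt}=\frac d{32m}\log(1+2a^2mT).
\]
The two settings give $\frac d{64\mu}\log(1+\rho^2\mu T/d)$ and $\frac d{64}\log(1+T/d)$, and Lemma~\ref{lem:red} applies.

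If $p<100d$, the two remaining terms are at most $\frac{10d}\mu\min\{1,\rho^2\mu T/d\}$ and $100d\min\{1,T/d\}$. They are then dominated, up to constants, by the terms just obtained. From now on we assume $p\ge100d$.

In Steps 2 and 3, $\beta$ is uniform on $\{-h,h\}^d$ with $h=\rho/(10\sqrt d)$, $\chi$ is the sign of $\beta_j$, and $W$ consists of the other coordinates of $\beta$.

\textbf{Step 2: Many isotropic IVs.} Let $\Sigma_z=I$, $m=8\mu$ and $\alpha=1+m\le5$. Draw the entries of $\Theta$ i.i.d.\ from $\mathcal N(0,m/p)$, independently of $\beta$. This is a random-effects prior in the spirit of \citet{CI}. The value of $\alpha$ makes $x$ and $y$ uncorrelated on average over $\Theta$.

The singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{DS}. Take $u=4$, so that $\sqrt d+u\le\sqrt p/2$. With probability above $0.99$, we have $2\mu I\preceq\Theta^\top\Theta\preceq9I$, and \eqref{eq:class} holds.

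Stack the first $n=t-1$ observations into $Z,X,Y$, and integrate out $\Theta$. Put $G=(m/p)ZZ^\top$. Let $s^{(i)},\epsilon^{(i)}\in\R^n$ collect the $i$th coordinates of $s$ and $\epsilon$ over these observations, and let $\zeta$ now denote the stacked noise. Given $Z$, these vectors are all independent, with $s^{(i)}\sim\mathcal N(0,G)$. The $i$th column of $X$ is $X_i=s^{(i)}+\epsilon^{(i)}$, and
\[
Y=\sum_i\beta_i\big(s^{(i)}-m\epsilon^{(i)}\big)+\zeta .
\]
The law of $(Z,X)$ does not depend on $\beta$. Given $(Z,X)$, the vectors $s^{(i)}-m\epsilon^{(i)}$ are independent Gaussians with means $(G-mI)(G+I)^{-1}X_i$ and a common covariance $\Omega$. Hence $Y$ is conditionally Gaussian with covariance $dh^2\Omega+I/2$, which is the same for all $\beta$ in the hypercube. The KL divergence between the two signs of $\beta_j$ is thus at most
\begin{align*}
4h^2\,\E\|(G-mI)(G+I)^{-1}X_j\|^2&=4h^2\,\E\Tr\big((G-mI)^2(G+I)^{-1}\big)\\
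&\le4h^2\,\E\|G-mI\|_F^2=\frac{4h^2m^2n(n+1)}p\le\frac{2.56\,\rho^2\mu^2t^2}{dp}.
\end{align*}
Here we used that the entries of $ZZ^\top-pI$ are centred, with variance $2p$ on the diagonal and $p$ elsewhere. The bound is below $1/2$ for $t\le t_*=\sqrt{dp}/(3\rho\mu)$, so these rounds are $h$-hard. Since $t_*\ge1$, we have $\lfloor t_*\rfloor\ge t_*/2$. Lemma~\ref{lem:red}, with $T'=\min\{T,\lfloor t_*\rfloor\}$ and $dh^2=\rho^2/100$, gives the term $\min\{\rho^2T,\rho\sqrt{dp}/\mu\}$.

\textbf{Step 3: IVs of arbitrary covariance.} Let $m=2\mu$ and $\alpha=1+m$. Draw a uniformly random orthogonal $p\times p$ matrix $O$, independently of $\beta$. For $\varsigma>0$, set
\[
z=O\begin{pmatrix}g\\ \varsigma v\end{pmatrix},\qquad s=\sqrt m\,v,\qquad g\sim\mathcal N(0,I_{p-d}),\quad v\sim\mathcal N(0,I_d),
\]
with $g$ and $v$ independent. For each $O$, the matrix $\Sigma_z$ is positive definite, $s$ is linear in $z$, and \eqref{eq:class} holds. Moreover, $\E[xy]=m\beta-m\beta=0$ and $\E y^2=(m+m^2)dh^2+1/2$. So the Gaussian law of $(x,y)$ does not depend on $\beta$.

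Take $n=p-d$ observations, and stack $g$ and $v$ into matrices $G_0$ and $V$. Then $Z=[G_0,\varsigma V]O^\top$, and its Gram matrix is
\[
\Gamma_\varsigma=ZZ^\top=G_0G_0^\top+\varsigma^2VV^\top .
\]
Two $n\times p$ matrices with the same Gram matrix differ by an orthogonal factor on the right. By the invariance of the law of $O$, the law of $Z$ given $(G_0,V,X,Y,\beta)$ therefore depends only on $\Gamma_\varsigma$. Thus $(Z,X,Y)$ is obtained from $(\Gamma_\varsigma,X,Y)$ by a Markov kernel that does not depend on $\beta$.

The Wishart matrix $\Gamma_0=G_0G_0^\top$ has a density on the symmetric $n\times n$ matrices, because $G_0$ has $n$ columns. It is independent of $(V,X,Y)$. By continuity of translations in $L^1$ and dominated convergence, the law of $(\Gamma_\varsigma,X,Y)$ tends in total variation to that of $(\Gamma_0,X,Y)$ as $\varsigma\to0$. The limit does not depend on $\beta$. As there are finitely many values of $\beta$, for some $\varsigma>0$ all the laws of $(Z,X,Y)$ are within distance $1/2$ of each other. Every round $t\le p-d$ is then $h$-hard. Since $p-d\ge p/2$, Lemma~\ref{lem:red} gives the term $\rho^2\min\{T,p\}$.
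\end{proof}

\end{document}
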